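# The entropy based goodness of fit tests for long-range dependent random fields of directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy test for generalized von Mises–Fisher distributions is calibrated on independent samples, although it is applied to random fields. We find its limit distribution on $\mathbb S^2$ and determine how much dependence it tolerates. For a projected Gaussian field with $N$ sites and correlations $r_{st}$, under mild spectral conditions, the test statistic has the same parameter-free normal limit as for independent data if and only if $\sum_{s,t}r_{st}+\sum_{s,t}r_{st}^2=o(N^{3/2})$. This includes a range of long-range dependent fields. At and beyond the threshold we obtain non-central limits. These results follow from a reduction principle for general local statistics, which assumes neither Gaussianity, stationarity nor mixing. It rests on an exact representation of the low-order marginals of a shuffled sample as signed mixtures of product laws with a vanishing negative part.

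## 1 Introduction

Directions are often recorded over a map or throughout a three-dimensional image. Winds, ocean currents and the fibres of a composite material are typical examples. Observations at different sites are then dependent, sometimes over long distances.

Leonenko, Makogin & Cadirci (2020) introduced three types of generalized von Mises–Fisher distributions and a goodness of fit test for each. The test statistic $T_N$ is the entropy of the fitted density minus the $k$th nearest neighbour entropy estimator $\widehat H_{N,k}$. They proved consistency of the estimator, simulated critical values from independent samples, and applied the test to fibre directions in a tomographic image. This leaves two questions. What is the null distribution of $T_N$? Are critical values for independent samples valid for a random field?

In this paper we answer both questions asymptotically. Consider a projected Gaussian field with correlations $r_{st}$, transformed to have a generalized von Mises–Fisher marginal. Under the spectral condition (G) below, we prove that
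$$
\sqrt N\,T_N\Rightarrow \mathcal N(0,\tau_k^2)\qquad\text{if and only if}\qquad \sum_{s,t}r_{st}+\sum_{s,t}r_{st}^2=o(N^{3/2}),
$$
where $\tau_k>0$ depends only on $k$. For a stationary field on $\mathbb Z^p$ with correlations of order $\|t\|^{-a}$, long-range dependence begins at $a=p$, but the test stays valid for all $a>p/2$. For axial data with random signs it stays valid for all $a>p/4$. No feature of the dependence has to be estimated.

The underlying result is more general. Suppose that sample means concentrate at some polynomial rate and that the low-order joint densities are smooth. Then a local statistic behaves as if the data were drawn independently from their own smoothed empirical density (Theorem 3.2). For the entropy, if $\hat f_N$ denotes this density, then
$$
\sqrt N\{\widehat H_{N,k}-H(\hat f_N)\}\Rightarrow\mathcal N(0,\tau_k^2),
$$
however slow the polynomial rate is. All effects of the dependence are carried by $H(\hat f_N)$, a smooth function of sample means.

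For independent observations, central limit theorems for nearest neighbour statistics are due to Bickel & Breiman (1983), Baryshnikov et al. (2009), Penrose & Yukich (2013), Delattre & Fournier (2017) and Berrett et al. (2019). Ebner et al. (2018) treat simple hypotheses on manifolds and list parametric families as an open problem. Błaszczyszyn et al. (2019) consider point processes whose correlations decay quickly in the space containing the points. Here the dependence comes from the sites, and distant parts of the sphere remain correlated.

Reduction principles under long-range dependence are classical for sums (Dobrushin & Major, 1979) and empirical processes (Dehling & Taqqu, 1989). They do not resolve the scale of nearest neighbour distances. The competition between local noise and long memory is known for kernel density estimators (Hall & Hart, 1990; Csörgő & Mielniczuk, 1995), and kernel tests keep their null law under weak dependence (Neumann & Paparoditis, 2000). For classical tests under long memory, see Beran & Ghosh (1991).

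Our method belongs with finite de Finetti theorems. The approximation of Diaconis & Freedman (1980) has an additive error that is too large for the study of fluctuations. Exact representations by signed mixtures always exist (Kerns & Székely, 2006; Janson et al., 2016), but in general their negative part is large. We show that under our assumptions it tends to zero. Han & Niles-Weed (2024) compare shuffled independent variables with i.i.d. samples through a bounded divergence. Our results also cover samples that are singular with respect to every mixture of i.i.d. laws with densities.

Section 2 collects notation and known facts. Section 3 contains the signed representation and the reduction principle. Section 4 deals with entropy estimation and Section 5 with the test. Examples are given in Section 6.

## 2 Preliminaries

We write $P_Nh=N^{-1}\sum_{t=1}^Nh(X_t)$ and $\nu h=\int h\,d\nu$. Constants $c,C>0$ may change from line to line. Let $\sigma$ be the surface measure on $\mathbb S^2$. For $v\le4\pi$ the cap $\mathcal C(x,v)=\{y:\pi\|x-y\|^2\le v\}$ has area $v$. For densities with respect to $\sigma$, put $H(g)=-\int g\log g\,d\sigma$ and $\mathrm{KL}(g\|f)=\int g\log(g/f)\,d\sigma$.

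**Definition 2.1** (Leonenko et al., 2020). Let $\theta=(\alpha,\kappa,\mu)\in(0,\infty)^2\times\mathbb S^2$ and $z=\mu^{\mathrm T}x$. The generalized von Mises–Fisher densities $f_\theta$ of type I, type II and axial type are proportional, respectively, to
$$
\exp\Big(\frac\kappa\alpha\,\mathrm{sgn}(z)|z|^\alpha\Big),\qquad \exp\Big(-\frac\kappa\alpha(1-z)^\alpha\Big),\qquad\exp\Big(\frac\kappa\alpha|z|^\alpha\Big).
$$

Fix a type, an integer $k\ge1$ and a compact parameter set $\Theta$, which may be a single point. Let $\rho_{k,t}$ be the Euclidean distance from $X_t$ to its $k$th nearest neighbour in the sample, and let $\psi$ be the digamma function. Define
$$
\widehat H_{N,k}=\frac1N\sum_{t=1}^N\log\{\pi(N-1)\rho_{k,t}^2\}-\psi(k),\qquad
T_N=-\sup_{\theta\in\Theta}P_N\log f_\theta-\widehat H_{N,k}.
$$
When the maximum likelihood estimator $\hat\theta$ solves the likelihood equation for $\kappa$, we have $T_N=H(f_{\hat\theta})-\widehat H_{N,k}$. This is the statistic $\hat T^L$ of Leonenko et al. (2020).

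**Definition 2.2.** A continuous density $g$ on $\mathbb S^2$ is *regular* if, for some $C$ and $\beta\in(0,1]$, we have $C^{-1}\le g\le C$ and
$$
\frac1v\int\!\!\int_{\mathcal C(x,v)}\{g(x)-g(y)\}^2\,\sigma(dy)\,\sigma(dx)\le Cv^{(1+\beta)/2},\qquad 0<v\le 4\pi. \tag{1}
$$

Every $f_\theta$ is regular. Indeed, let $\alpha'=\min(\alpha,1/4)$, and let $z_0=1$ for type II and $z_0=0$ otherwise. If $\|x-y\|\le h$, then
$$|f_\theta(x)-f_\theta(y)|\le C\min(h^{\alpha'},\,h|z-z_0|^{\alpha'-1}).$$
Squaring and integrating gives (1) with $\beta=2\alpha'$. Also, $\theta\mapsto\log f_\theta$ is Hölder continuous in the supremum norm on compact parameter sets.

Adding one point to a configuration in $\mathbb R^3$ changes at most $Ck$ of the distances $\rho_{k,t}$, by the usual covering with cones. We need two further known results.

Let $\xi(x,\mathcal X)$ be a function of the distance from $x$ to its $k$th nearest neighbour in $\mathcal X$. Let $\mathcal P_\lambda$ be a Poisson process of intensity $\lambda$ in $\mathbb R^2$, and put
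$$
a^\xi(\lambda)=\mathbf E\xi(0,\mathcal P_\lambda)+\lambda\int\mathbf E\{\xi(0,\mathcal P_\lambda\cup\{u\})-\xi(0,\mathcal P_\lambda)\}\,du,
$$
$$
v^\xi(\lambda)=\mathbf E\xi(0,\mathcal P_\lambda)^2+\lambda\int\big[\mathbf E\,\xi(0,\mathcal P_\lambda\cup\{u\})\xi(u,\mathcal P_\lambda\cup\{0\})-\{\mathbf E\xi(0,\mathcal P_\lambda)\}^2\big]du .
$$

**Lemma 2.1** (Penrose & Yukich, 2013, Theorem 3.2 and remark (iv), p. 2174). *Let $\mathcal X_N$ be an i.i.d. sample from a continuous positive density $f$ on $\mathbb S^2$. Let $h$ be continuous, and let $\xi$ be a bounded continuous function of the $k$th nearest neighbour distance. Then $N^{-1/2}\sum_th(X_t)\xi(\sqrt NX_t,\sqrt N\mathcal X_N)$, centred at its mean, is asymptotically normal. Its variance converges to that of the limit, which is*
$$
\int h^2v^\xi(f)f\,d\sigma-\Big(\int h\,a^\xi(f)f\,d\sigma\Big)^2 .
$$

**Lemma 2.2** (Chen et al., 2015, Theorem 1). *Let $Y_1,\dots,Y_N$ be jointly Gaussian standard normal vectors whose joint covariance matrix has operator norm at most $q$. Then $\mathbf E\prod_th_t(Y_t)\le\prod_t\{\mathbf Eh_t(Y_t)^q\}^{1/q}$ for all non-negative measurable $h_t$.*

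## 3 Dependent samples

In this section $\nu$ is a probability measure on a separable metric space. Let $(\varphi_\ell)_{\ell\ge0}$ be an orthonormal basis of $L^2(\nu)$ such that $\varphi_0=1$ and $\|\varphi_\ell\|_\infty\le K\ell^K$ for $\ell\ge1$, where $K\ge1$. The law of $(X_1,\dots,X_N)$ may change with $N$.

**Definition 3.1.** The sample is *admissible* if there is $\delta\in(0,1/2)$ such that the following hold for all large $N$ and all $1\le j\le N^\delta$.

**(C1)** For every bounded measurable $h$, $\ \|P_Nh-\nu h\|_{L^j}\le N^{-\delta}\|h\|_\infty$.

**(C2)** For distinct $t_1,\dots,t_j$, the vector $(X_{t_1},\dots,X_{t_j})$ has a density in $L^2(\nu^j)$. For every $A>0$ there is $C_A$, independent of $N$, $j$ and the sites, such that
$$
\Big|\mathbf E\prod_{i=1}^j\varphi_{\ell_i}(X_{t_i})\Big|\le(2j)^{C_Aj}\prod_{i=1}^j\ell_i^{-A},\qquad \ell_1,\dots,\ell_j\ge1 .
$$

Condition (C1) is a law of large numbers with an arbitrarily slow polynomial rate. Condition (C2) expresses smoothness and requires no decay in the distance between sites.

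Put $\gamma=\delta/5$, $\eta=\gamma/(4K+2)$ and $L=\lceil N^\eta\rceil$, so that $\sum_{\ell\le L}\|\varphi_\ell\|_\infty^2\le CN^{\gamma/2}$. The *smoothed empirical density* is
$$
F_N=1+\hat u,\qquad \hat u=\sum_{\ell=1}^L(P_N\varphi_\ell)\varphi_\ell .
$$
Write $h^\perp=h-\sum_{\ell=0}^L\nu(h\varphi_\ell)\varphi_\ell$. Then $P_Nh-\nu(hF_N)=P_Nh^\perp$.

With $A=K+1/\eta$, define
$$
\mathcal G_N=\Big\{1+\sum_{\ell\ge1}a_\ell\varphi_\ell:\ \sum_{\ell\ge1}\ell^A|a_\ell|\le N^{-\gamma}\Big\}.
$$
Every $g=1+u\in\mathcal G_N$ satisfies
$$
\|u\|_\infty\le KN^{-\gamma},\qquad\|u^\perp\|_\infty\le K/N. \tag{2}
$$
For large $N$ it is therefore a $\nu$-density with values in $[1/2,2]$. We write $\mathbf E_g$ for expectation under i.i.d. sampling from $g\nu$.

### 3.1 Signed mixtures

Let $X_1^*,\dots,X_N^*$ be the observations listed in a uniformly random order.

**Theorem 3.1.** *Let the sample be admissible and let $n=N^{o(1)}$. For large $N$ there is a signed measure $\Pi_N$ on $\mathcal G_N$ such that the density of $(X_1^*,\dots,X_n^*)$ equals*
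$$
\int g(x_1)\cdots g(x_n)\,\Pi_N(dg).
$$
*The measure $\Pi_N$ differs from the unit mass at $g=1$ by at most $N^{-\gamma}$ in total variation norm.*

*Proof.* Expansion in the product basis shows that the density equals $\sum_{I\subset\{1,\dots,n\}}c_{|I|}(x_I)$, where $c_0=1$ and
$$
c_j=\sum_{\ell_1,\dots,\ell_j\ge1}\hat c_j(\ell)\,\varphi_{\ell_1}\otimes\dots\otimes\varphi_{\ell_j},\qquad\hat c_j(\ell)=\mathbf E\prod_{i=1}^j\varphi_{\ell_i}(X_i^*).
$$

We first bound the coefficients. Let $|h_i|\le1$ and $\nu h_i=0$. By inclusion and exclusion,
$$
\sum_{t_1,\dots,t_j\text{ distinct}}\ \prod_ih_i(X_{t_i})=\sum_{\pi}\mathrm{sgn}(\pi)\prod_{\text{cycles }O\text{ of }\pi}\ \sum_t\prod_{i\in O}h_i(X_t),
$$
where $\pi$ runs over the permutations of $\{1,\dots,j\}$. A cycle of length $b\ge2$ contributes at most $N\le N^{(1-\delta)b}$. By (C1), a fixed point contributes a factor with $L^j$ norm at most $N^{1-\delta}$. By Hölder's inequality, the expectation of the sum is at most $j!N^{(1-\delta)j}$ in modulus. Hence
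$$
|\hat c_j(\ell)|\le(2jN^{-\delta})^j\prod_iK\ell_i^K .
$$
Take the geometric mean of this bound and (C2) with exponent $2A+K+4$. This gives
$$
\sum_\ell|\hat c_j(\ell)|\prod_i\ell_i^A\le\varepsilon^j\quad(1\le j\le n),\qquad\varepsilon=N^{-\delta/2+o(1)} . \tag{3}
$$

Next we polarize. If $e_1,\dots,e_j$ are independent random signs, the symmetrization of $h_1\otimes\dots\otimes h_j$ equals
$$
\frac{j^j}{j!}\,\mathbf E\Big[e_1\cdots e_j\Big(\frac1j\sum_ie_ih_i\Big)^{\otimes j}\Big].
$$
Apply this with $h_i=N^{-\gamma}\ell_i^{-A}\varphi_{\ell_i}$. Since $c_j$ is symmetric, (3) gives $c_j=\int u^{\otimes j}\mu_j(du)$, where $\mu_j$ is a discrete signed measure on $\mathcal G_N-1$ with $\|\mu_j\|\le(e\varepsilon N^\gamma)^j$.

Finally we separate the degrees. By iteration of Markov's inequality for derivatives, the $j$th coefficient of a polynomial $P$ of degree at most $n$ is bounded by $n^{2j}\sup_{[-1,1]}|P|$. By the Hahn–Banach theorem there is a signed measure $\lambda_j$ on $[-1,1]$ with $\|\lambda_j\|\le n^{2j}$ and $\int s^i\lambda_j(ds)=\mathbb 1\{i=j\}$ for $0\le i\le n$. Thus
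$$
\int\!\!\int(1+su)^{\otimes n}\lambda_j(ds)\,\mu_j(du)=\sum_{|I|=j}c_j(x_I).
$$
Let $\Pi_N$ be the unit mass at $1$ plus the images of $\lambda_j\otimes\mu_j$, $1\le j\le n$, under $(s,u)\mapsto1+su$. The added part has norm at most
$$\sum_{j\ge1}(en^2\varepsilon N^\gamma)^j=N^{-3\delta/10+o(1)}\le N^{-\gamma}.\qquad\square$$

Since the representation is exact, cancellations that occur under independence carry over to the dependent sample. Here is a first example.

**Lemma 3.1.** *For an admissible sample, a bounded function $h$ and an even $q\ge4$,*
$$
\|\sqrt NP_Nh^\perp\|_{L^q}\le C_q\big(\|h^\perp\|_{L^2(\nu)}+N^{-1/8}\|h\|_\infty\big).
$$

*Proof.* The statistic $(P_Nh^\perp)^q$ is symmetric and is a sum of functions of at most $q$ observations. By Theorem 3.1 its mean is at most $2\sup_{g\in\mathcal G_N}\mathbf E_g(P_Nh^\perp)^q$. By (2), $|\nu(h^\perp g)|=|\nu(hu^\perp)|\le K\|h\|_\infty/N$. Also $\|h^\perp\|_\infty\le CN^{\gamma/2}\|h\|_\infty$. Rosenthal's inequality now gives the claim. $\square$

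### 3.2 Local statistics

Let $1\le B=N^{o(1)}$. Let $r_N$ be a radius such that every closed ball of radius $r_N$ has $\nu$-measure at most $B/N$. The *neighbours* of $x$ are the points within distance $r_N$ of $x$.

A function of the neighbours of a point depends on the whole sample. The next lemma extends Theorem 3.1 to such functions. It uses the factorial moment expansion of Błaszczyszyn (1995).

**Lemma 3.2.** *Let $G$, with $|G|\le1$, be a function of $X_1^*,\dots,X_j^*$ and of the unordered collection of their neighbours among the remaining observations. If $m\ge4e^2jB$ and $j+m\le n$, then*
$$
\Big|\mathbf EG-\int\mathbf E_gG\ \Pi_N(dg)\Big|\le4e^{-m}.
$$

*Proof.* List the neighbours as $y_1,\dots,y_Q$, and put $\Delta_yG(\mathcal Y)=G(\mathcal Y\cup\{y\})-G(\mathcal Y)$. Iterate the identity
$$G(\{y_1,\dots,y_Q\})=G(\emptyset)+\sum_i\Delta_{y_i}G(\{y_1,\dots,y_{i-1}\}).$$
After $m$ steps we obtain
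$$
\Big|G-\sum_{i<m}\ \sum_{l_1<\dots<l_i}\Delta_{y_{l_1}}\cdots\Delta_{y_{l_i}}G(\emptyset)\Big|\le2^m\binom Qm .
$$
Both the double sum and $\binom Qm$ are sums of functions of at most $j+m$ observations. Their means are therefore given exactly by the signed mixture. It remains to note that $\|\Pi_N\|\le2$ and $\mathbf E_g2^m\binom Qm\le(4jB)^m/m!\le e^{-m}$. $\square$

**Definition 3.2.** A statistic $S_N=N^{-1}\sum_t\xi_N(X_t,\{X_s\}_{s\ne t})$ is *local* if $|\xi_N|\le B$, the score $\xi_N(x,\cdot)$ depends only on the neighbours of $x$, and changing one observation changes $NS_N$ by at most $B$.

For a bounded $g$ with $\nu g=1$, put $M_N(g)=\int S_N\,g^{\otimes N}d\nu^N$. This equals $\mathbf E_gS_N$ when $g\ge0$. Let
$$s_N(x)=N\{\mathbf E_1(S_N\mid X_1=x)-M_N(1)\}$$
be the kernel of the Hájek projection under independence. Note that $|s_N|\le B$.

**Theorem 3.2** (Reduction principle). *Let the sample be admissible and let $S_N$ be local. Put*
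$$
W_N=\sqrt N\{S_N-M_N(F_N)-P_Ns_N^\perp\},\qquad W_N^0=\sqrt N\{S_N-M_N(1)-P_Ns_N\}.
$$
*Then $\mathbf Ee^{\mathrm i\lambda W_N}-\mathbf E_1e^{\mathrm i\lambda W_N^0}\to0$ for every real $\lambda$. In particular, any limit law of $W_N^0$ for i.i.d. samples from $\nu$ is also the limit law of $W_N$ for the dependent sample.*

*Proof.* If $\nu u=0$, then $M_N(1+u)=\sum_iM^{(i)}(u)$, where $M^{(i)}(u)$ is the diagonal value of the multilinear form
$$
M^{(i)}(u_1,\dots,u_i)=\binom Ni\mathbf E_1\Big[S_N\prod_{l\le i}u_l(X_l)\Big].
$$
Since $\nu u_l=0$, we may replace the score of $X_t$ by its iterated difference with respect to the points $X_l$ with $l\le i$, $l\ne t$. This difference is at most $2^iB$ in modulus and vanishes unless all these points are neighbours of $X_t$. Separating the cases $t>i$ and $t\le i$ gives
$$
|M^{(i)}(u_1,\dots,u_i)|\le(2B)^{i+1}\prod_l\|u_l\|_\infty. \tag{4}
$$

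As $M^{(1)}(u)=\nu(s_Nu)$, we have $W_N=W_N^0-\sqrt N\sum_{i\ge2}M^{(i)}(\hat u)$. Put $J=\lceil1/\gamma\rceil$ and
$$
\widetilde W=W_N^0-\sqrt N\sum_{i=2}^JM^{(i)}(\hat u).
$$
By (C1), $\mathbf E\|\hat u\|_\infty\le CN^{\gamma/2-\delta}$. Hence (4) gives $W_N-\widetilde W\to0$ in probability.

Let $q=2\lceil B\log N\rceil^2$, and consider an i.i.d. sample from $g=1+u\in\mathcal G_N$. Then
$$
\widetilde W=(W_N^0-\mathbf E_gW_N^0)+\sqrt N\Big\{\sum_{i\ge2}M^{(i)}(u)-\sum_{i=2}^JM^{(i)}(\hat u)\Big\}. \tag{5}
$$
By the bounded differences inequality, the first term has $L^q$ norm at most $CB\sqrt q$. By Hoeffding's inequality and (2), the $L^{Jq}$ norm of $\|\hat u-u\|_\infty$ is at most $C\sqrt q\,N^{(\gamma-1)/2}$. So by (2) and (4), the second term has $L^q$ norm at most
$$
N^{1/2+o(1)}\big(N^{-\gamma}N^{(\gamma-1)/2}+N^{-\gamma(J+1)}\big)=o(1). \tag{6}
$$
Consequently,
$$
\sup_{g\in\mathcal G_N}\frac{\mathbf E_g(\lambda\widetilde W)^q}{q!}\le\Big(\frac{C|\lambda|B}{\sqrt q}\Big)^q\to0 . \tag{7}
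$$

The statistic $\widetilde W$ is an average, over all $J$-tuples of sites, of functions of the corresponding observations and their neighbours. These functions are bounded by $N^C$. For $i\le q$, expand $\widetilde W^i$ and group its terms according to which sites coincide. Lemma 3.2 with $j\le Jq$, $m=q^2$ and $n=Jq+q^2=N^{o(1)}$ gives
$$
\max_{i\le q}\Big|\mathbf E\widetilde W^i-\int\mathbf E_g\widetilde W^i\,\Pi_N(dg)\Big|\le4N^{Cq}e^{-q^2}\to0. \tag{8}
$$

The Taylor polynomial of $e^{\mathrm i\lambda w}$ of degree $q-1$ has error at most $(\lambda w)^q/q!$. Thus (7), (8) and Theorem 3.1 yield
$$
\mathbf Ee^{\mathrm i\lambda\widetilde W}=\int\mathbf E_ge^{\mathrm i\lambda\widetilde W}\,\Pi_N(dg)+o(1)=\mathbf E_1e^{\mathrm i\lambda\widetilde W}+o(1).
$$
By (5) and (6) with $u=0$, we may replace $\widetilde W$ by $W_N^0$ in the last expectation. $\square$

## 4 Entropy

### 4.1 Independent samples

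To apply Theorem 3.2 we need the mean of $\widehat H_{N,k}$ and its fluctuations under independence.

**Lemma 4.1.** *For an i.i.d. sample from a regular density $g$,*
$$|\mathbf E\widehat H_{N,k}-H(g)|\le CN^{-(1+\beta)/2},$$
*where $C$ depends only on $k$ and the constants in Definition 2.2.*

*Proof.* Let $g_v(x)$ be the integral of $g$ over $\mathcal C(x,v)$ divided by $v$. Let $\Psi$ be the survival function of a $\mathrm{Beta}(k,N-k)$ variable $U$. Given $X_1=x$, the variable $\pi\rho_{k,1}^2$ has survival function $\Psi(vg_v(x))$. Comparing it with $U/g(x)$ and using $\mathbf E\log U=\psi(k)-\psi(N)$, we get
$$
\mathbf E\widehat H_{N,k}-H(g)=O(N^{-1})+\int_0^\infty\frac{dv}v\int g\,\{\Psi(vg_v)-\Psi(vg)\}\,d\sigma .
$$
Values of $v$ above a small constant contribute an exponentially small amount. For $y\le1/2$ we have $|y\Psi'(y)|+|y^2\Psi''(y)|\le CNye^{-cNy}$.

Expand $\Psi$ at $vg(x)$, and put $\zeta(y)=vy\Psi'(vy)$. By symmetry in $x$ and $y$, the linear term is
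$$
\int\zeta(g)(g_v-g)\,d\sigma=-\frac1{2v}\int\!\!\int_{\mathcal C(x,v)}\{\zeta(g(x))-\zeta(g(y))\}\{g(x)-g(y)\}\,\sigma(dy)\,\sigma(dx).
$$
By (1), both this term and the quadratic remainder are at most $CNve^{-cNv}v^{(1+\beta)/2}$ in modulus. Integration against $dv/v$ completes the proof. $\square$

Let $\xi=\log(\pi\rho_k^2)-\psi(k)$ and define $\tau_k^2=v^\xi(1)-a^\xi(1)^2$.

**Lemma 4.2.** *We have $0<\tau_k^2<\infty$. For an i.i.d. sample from a regular density $f$,*
$$\sqrt N(\widehat H_{N,k}+P_N\log f)\Rightarrow\mathcal N(0,\tau_k^2).$$

*Proof.* By Lemma 4.1 we may centre at the mean. Let $\xi_b$ be $\xi$ clipped to $[-b,b]$. Apply Lemma 2.1 to the score $\xi_b+M$ and the weight $h=1+M^{-1}\log f$, and let $M\to\infty$. By the same lemma, the cross term $M^{-1}\xi_b\log f$ contributes asymptotic variance $O(M^{-2})$. So the normalized sum of the scores $\xi_b+\log f$ is asymptotically normal, with limiting variance
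$$
\int\{v^{\xi_b}(f)-a^{\xi_b}(f)^2\}f\,d\sigma+\operatorname{Var}\{a^{\xi_b}(f(X_1))+\log f(X_1)\}.
$$
As $b\to\infty$, dominated convergence replaces $\xi_b$ by $\xi$. The limits are finite because $\rho_k$ has Gaussian tails and the logarithmic singularities are square integrable. Scaling gives $a^\xi(\lambda)=a^\xi(1)-\log\lambda$ and $v^\xi(\lambda)-a^\xi(\lambda)^2=\tau_k^2$. Hence the variance tends to $\tau_k^2$.

To remove the clipping, put $\xi_{t,j}=\log(\pi N\rho_{j,t}^2)-\psi(k)$. Deleting $X_N$ removes one score and replaces $\xi_{t,k}$ by $\xi_{t,k+1}$ for at most $Ck$ indices $t$. Given $\xi_{t,k}$ and $\xi_{t,k+1}$, the index $t$ is affected with probability $k/(N-1)$. By the Efron–Stein inequality, the sum of the clipping errors has variance at most
$$CN\sum_{j=k}^{k+1}\mathbf E\,\xi_{1,j}^2\mathbb 1\{|\xi_{1,j}|>b\}.$$
Each $\xi_{1,j}$ is within a constant of $\log(NU_j)$, where $U_j\sim\mathrm{Beta}(j,N-j)$. The expectations therefore tend to zero as $b\to\infty$, uniformly in $N$. This proves the limit theorem, together with convergence of the variance.

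For positivity, take $f$ uniform and put $S=\sum_t(\xi_{t,k}-\log4\pi)$. Its mean is $O(1)$, and this remains true when $k+1$ observations are omitted. Let $Q$ count the sets of $k+1$ observations with diameter at most $\varepsilon/\sqrt N$. Adding such a set can only decrease the other scores, so
$$\operatorname{Cov}(S,Q)\le\{2(k+1)\log\varepsilon+C\}\,\mathbf EQ.$$
For a small fixed $\varepsilon$ the right side is at most $-cN$, while $\operatorname{Var}Q=O(N)$. By the Cauchy–Schwarz inequality, $\operatorname{Var}S\ge cN$. $\square$

### 4.2 Entropy estimation under dependence

**Theorem 4.1.** *Let $\nu=f\sigma$, where $f$ is regular. Let the sample be admissible for a basis in which $\varphi_\ell$ has Lipschitz constant at most $K\ell^K$. Then $\hat f_N=fF_N$ is a density with probability tending to one, and*
$$
\sqrt N\{\widehat H_{N,k}-H(\hat f_N)\}\Rightarrow\mathcal N(0,\tau_k^2).
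$$

*Proof.* Let $S_N$ be $\widehat H_{N,k}$ with each $\pi(N-1)\rho_{k,t}^2$ clipped to $[N^{-3},\log^2N]$. This statistic is local with $B=C\log^2N$.

Under i.i.d. sampling from $g\nu$ with $1/2\le g\le2$, a given score is clipped with probability $O(N^{-3})$, and $\mathbf E_g|S_N-\widehat H_{N,k}|=O(N^{-1})$. Lemma 3.2 with $j=1$ and $m=\lceil\log^3N\rceil$ transfers the first bound to a randomly chosen score of the dependent sample. So $S_N=\widehat H_{N,k}$ with probability tending to one.

By (C1), the supremum norm and the Lipschitz constant of $\hat u$ tend to zero in probability. Thus, with probability tending to one, $\hat f_N$ is regular with fixed constants. Lemma 4.1 then gives $M_N(F_N)=H(\hat f_N)+o_P(N^{-1/2})$.

Up to an additive constant, $s_N(x)$ is the expected score of $x$ plus the expected change that $x$ causes in the other scores. The first term converges boundedly to $-\log f(x)$. The second term is
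$$
-(N-1)\int\frac{dv}v\int_{\mathcal C(x,v)}\mathbb P\{\mathrm{Bin}(N-2,vf_v(y))=k-1\}f(y)\,\sigma(dy),
$$
where $(N-1)v$ runs over the clipping interval. Substituting $w=Nvf(x)$, we see that it converges boundedly to
$$-\int_0^\infty \frac{e^{-w}w^{k-1}}{(k-1)!}\,dw=-1.$$
Therefore $s_N\to-\log f-H(f)$ in $L^2(\nu)$.

In particular $\|s_N^\perp\|_{L^2(\nu)}\to0$, so $\sqrt NP_Ns_N^\perp\to0$ in probability by Lemma 3.1. Under independence, Lemmas 4.1 and 4.2 give $W_N^0\Rightarrow\mathcal N(0,\tau_k^2)$. Theorem 3.2 completes the proof. $\square$

## 5 Goodness of fit test under dependence

### 5.1 General samples

Put $D_N=\min_{\theta\in\Theta}\mathrm{KL}(\hat f_N\|f_\theta)$, and set $D_N=0$ if $\hat f_N$ is not a density.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1,*
$$
\sqrt N(T_N-D_N)\Rightarrow\mathcal N(0,\tau_k^2).
$$
*Moreover, $\sqrt NT_N\Rightarrow\mathcal N(0,\tau_k^2)$ if and only if $\sqrt ND_N\to0$ in probability.*

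*Proof.* Let $Z_N(\theta)=\sqrt NP_N(\log f_\theta)^\perp$. By Lemma 3.1, $Z_N(\theta)\to0$ in probability for each $\theta$. The same lemma gives $\|Z_N(\theta)-Z_N(\theta')\|_{L^q}\le C_q\|\theta-\theta'\|^c$ on compact sets, with $c$ independent of $q$. Kolmogorov's tightness criterion yields $\sup_\Theta|Z_N|\to0$ in probability. Hence
$$
-\sup_\Theta P_N\log f_\theta=H(\hat f_N)+D_N+o_P(N^{-1/2}),
$$
and Theorem 4.1 gives the first claim.

The condition on $D_N$ is then clearly sufficient. Conversely, suppose that $\sqrt NT_N$ has the stated limit. Then the non-negative variable $\arctan(\sqrt NT_N)-\arctan\{\sqrt N(T_N-D_N)\}$ has mean tending to zero. By tightness, $\sqrt ND_N\to0$ in probability. $\square$

If $f$ is outside the family, then $D_N$ has a positive limit, so the test is consistent. If $f$ belongs to the family, then
$$
D_N\le\|\hat u\|_{L^2(\nu)}^2=\sum_{\ell=1}^L(P_N\varphi_\ell)^2 . \tag{9}
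$$
Thus the null law is preserved whenever this vector of sample means has norm $o_P(N^{-1/4})$.

### 5.2 Projected Gaussian fields

Let $f=f_{\theta_0}$ with $\theta_0\in\Theta$. Choose coordinates so that $\mu=(0,0,1)^{\mathrm T}$, and regard $f$ as a function of $z=x_3$. Let $\Phi^{-1}$ be the map of the sphere that keeps the longitude and sends the height $z$ to
$$
w(z)=-1+4\pi\int_{-1}^zf(y)\,dy .
$$
It carries $\nu=f\sigma$ to the uniform law. It is Lipschitz because $w'$ is bounded above and away from zero. We use the basis $\varphi_\ell=\mathcal H_\ell\circ\Phi^{-1}$, where the $\mathcal H_\ell$ are the real spherical harmonics, listed by increasing degree $d_\ell\asymp\sqrt\ell$. Their supremum norms and Lipschitz constants grow polynomially.

Let the coordinates of $Y_t\in\mathbb R^3$, $t=1,\dots,N$, be three independent centred Gaussian fields with unit variance and correlation matrix $\Sigma_N=(r_{st})$. Define
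$$
X_t=\Phi(Y_t/\|Y_t\|).
$$
Every $X_t$ has density $f$. Projected Gaussian fields are a standard model for spatial directional data (Wang & Gelfand, 2014). We assume the following.

**(G)** For some $c>0$ and $\delta_0\in(0,1)$ and all large $N$, the operator norm of $\Sigma_N$ is at most $N^{1-\delta_0}$, and its principal submatrices of order at most $N^{\delta_0}$ have all eigenvalues at least $c$.

**Proposition 5.1.** *Under (G) the sample is admissible with $\delta=\delta_0/4$.*

*Proof.* Let $|h|\le1$. Lemma 2.2 and Hoeffding's lemma give
$$\mathbf E\exp\{\lambda(P_Nh-\nu h)\}\le\exp(\lambda^2N^{-\delta_0}/2).$$
Hence $\|P_Nh-\nu h\|_{L^j}\le C(jN^{-\delta_0})^{1/2}$, which implies (C1).

Let $\phi$ be the density of $(Y_{t_1},\dots,Y_{t_j})$. It is a non-degenerate Gaussian density, so the directions have a bounded joint density. Let $\Lambda_i$ be the spherical Laplacian in $y_i$, that is, the sum of the squares of the three rotation generators. For an integer $A$, integration by parts gives
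$$
\Big|\mathbf E\prod_i\varphi_{\ell_i}(X_{t_i})\Big|\le\prod_i\frac{\|\mathcal H_{\ell_i}\|_\infty}{\{d_{\ell_i}(d_{\ell_i}+1)\}^A}\ \int\Big|\prod_i\Lambda_i^A\phi\Big|\,dy .
$$
The operator $\prod_i\Lambda_i^A$ is a sum of at most $C_A^j$ terms $\pm y^a\partial^b$ with $|a|,|b|\le2Aj$. Hölder's inequality gives $\int y^{2a}\phi\le(C_Aj)^{2Aj}$. Wick's formula and (G) give $\int(\partial^b\phi)^2/\phi\le|b|!\,c^{-|b|}$. By the Cauchy–Schwarz inequality, the last integral in the display is at most $(2j)^{C_Aj}$. Since $A$ is arbitrary, (C2) follows. $\square$

The next lemma identifies two kinds of fluctuation that fitting the parameters cannot absorb. Put $p_1(y)=y_1$ and $p_2(y)=y_1^2-y_2^2$.

**Lemma 5.1.** *There are smooth functions $\chi_1,\chi_2$ on $\mathbb S^2$ such that $\nu(\chi_j\cdot p_j\circ\Phi^{-1})\ne0$ and*
$$
\Big|\int\chi_jf_\theta\,d\sigma\Big|\le C\|f_\theta-f\|_1^2,\qquad\theta\in\Theta .
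$$

*Proof.* We first find $\chi_j$ that satisfy the first property, have mean zero on each parallel, and satisfy $\nu(\Omega\chi_j)=0$ for every rotation generator $\Omega$. By rotational symmetry, $\chi_2=p_2$ works.

Try $\chi_1=h(z)x_1$. Of the three coordinate generators, only $\Omega=x_3\partial_1-x_1\partial_3$ can give a non-zero integral. We have
$$
\nu(\Omega\chi_1)=\pi\int_{-1}^1h\,(1-z^2)f'\,dz,\qquad
\nu(\chi_1\cdot p_1\circ\Phi^{-1})=\pi\int_{-1}^1h\sqrt{(1-z^2)(1-w^2)}\,f\,dz .
$$
A suitable $h$ exists unless $(\log f)'$ is a non-zero multiple of $\{(1-w^2)/(1-z^2)\}^{1/2}$. In that case $(\log f)'$ has finite non-zero limits at $z=\pm1$, with ratio $\{f(1)/f(-1)\}^{1/2}$. This fails for every type:

- For type I the ratio of the limits is $1$, although $f(1)>f(-1)$.
- For the axial type the ratio is $-1$.
- For type II a finite non-zero limit at $z=1$ forces $\alpha=1$, and then $f$ is of type I.

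It suffices to prove the inequality when $\|f_\theta-f\|_1$ is small. Let $U$ be the rotation through the smallest angle $\omega$ that takes the axis of $f_\theta$ to the vertical axis. Since $f$ is not constant, it has only one axis of rotational symmetry. By compactness, $\omega\to0$ as $\|f_\theta-f\|_1\to0$.

If $\chi$ has mean zero on each parallel, then $\int(\chi\circ U)f_\theta\,d\sigma=0$. Apply this to the vector $\chi=h_0(z)(x_1,x_2)$, where $\int h_0(1-z^2)f'\,dz\ne0$. We obtain
$$c\,\omega-C\omega^2\le\|\nu(\chi\circ U)\|\le C\|f_\theta-f\|_1,$$
so $\omega\le C\|f_\theta-f\|_1$. Finally,
$$
\int\chi_jf_\theta\,d\sigma=\int(\chi_j-\chi_j\circ U)(f_\theta-f)\,d\sigma+\nu(\chi_j-\chi_j\circ U)=O\big(\omega\|f_\theta-f\|_1+\omega^2\big).\qquad\square
$$

Put $R_1=N^{-2}\sum_{s,t}r_{st}$ and $R_2=N^{-2}\sum_{s,t}r_{st}^2$. Under (G) both lie in $[0,N^{-\delta_0}]$.

**Theorem 5.2.** *Assume (G).*

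*(a) $\sqrt NT_N\Rightarrow\mathcal N(0,\tau_k^2)$ if and only if $\sqrt N(R_1+R_2)\to0$.*

*(b) If $R_2=o(R_1)$ and $\sqrt NR_1\to\infty$, then $\sqrt NT_N\to\infty$ in probability.*

*(c) Let $\Theta=\{\theta_0\}$ and $R_2=o(R_1)$. If $\sqrt NR_1\to\lambda\in(0,\infty)$, then*
$$
\sqrt NT_N\Rightarrow\tau_kZ_0+\frac{4\lambda}{3\pi}\|Z\|^2,
$$
*where $Z_0\in\mathbb R$ and $Z\in\mathbb R^3$ are independent and standard normal. If $\sqrt NR_1\to\infty$, then $T_N/R_1\Rightarrow\frac4{3\pi}\|Z\|^2$.*

*Proof.* The function $\mathcal H_\ell(y/\|y\|)$ is orthogonal, under the standard Gaussian law, to all polynomials of degree less than $d_\ell$. Hence
$$
\mathbf E\varphi_\ell(X_s)\varphi_\ell(X_t)=\sum_{i\ge d_\ell}a_{\ell,i}\,r_{st}^i,\qquad a_{\ell,i}\ge0,\quad\sum_ia_{\ell,i}=1 .
$$
Let $\bar Y=N^{-1}\sum_tY_t$. Separating the first Wiener chaos and using $\mathbf E\|Y_t\|=\sqrt{8/\pi}$, we get
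$$
\hat u=\sqrt{8/\pi}\ \bar Y^{\mathrm T}\Phi^{-1}+u',\qquad\mathbf E\|u'\|_{L^2(\nu)}^2\le L/N+CR_2 . \tag{10}
$$
Here we used that there are $2d+1$ harmonics of degree $d$, and that $|r_{st}|\le1-c$ for $s\ne t$. Note that $\bar Y\sim\mathcal N(0,R_1I_3)$ and $L/N=o(N^{-1/2})$. Sufficiency in (a) follows from (9), (10) and Theorem 5.1.

Put $U_j=\nu(\chi_j\hat u)=\int\chi_j\hat f_N\,d\sigma$, and let $\theta$ attain the minimum in $D_N$. Pinsker's inequality and (9) give $\|\hat f_N-f_\theta\|_1\le\sqrt{2D_N}$ and $\|f_\theta-f\|_1\le C\|\hat u\|_{L^2(\nu)}$. By Lemma 5.1, with probability tending to one,
$$
|U_j|\le C\sqrt{D_N}+C\|\hat u\|_{L^2(\nu)}^2 . \tag{11}
$$

For necessity in (a), put $R=R_1+R_2$. By Theorem 5.1, it is enough to rule out that $\sqrt ND_N\to0$ in probability while $\sqrt NR\ge c$ along a subsequence. Along such a subsequence, (10) and (11) give $U_j=o_P(\sqrt R)$ and $\|U_j\|_{L^2}\le C\sqrt R$.

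Let $V_j=N^{-1}\sum_tp_j(Y_t)$. Then $\mathbf EV_1^2=R_1$ and $\mathbf EV_2^2=4R_2$, so hypercontractivity gives $\|V_j\|_{L^4}\le C\sqrt R$. Thus $U_jV_j/R$ is bounded in $L^{4/3}$ and tends to zero in probability. It follows that $\mathbf EU_jV_j=o(R)$.

On the other hand, $\mathbf E\{p_j(Y_t)\mid Y_s\}=r_{st}^jp_j(Y_s)$. Therefore, once $L\ge8$,
$$
\mathbf EU_jV_j=R_j\ \mathbf E\|Y_1\|^j\ \nu(\chi_j\cdot p_j\circ\Phi^{-1}).
$$
So $R_j=o(R)$ for both $j=1$ and $j=2$, which is impossible. This proves (a).

In the setting of (b), formula (10) shows that $U_1/\sqrt{R_1}$ has a non-degenerate normal limit and that $\|\hat u\|_{L^2(\nu)}^2=O_P(R_1)$. By (11), $D_N/R_1$ is bounded away from zero in probability. Theorem 5.1 now gives (b).

In the setting of (c), put $Z=\bar Y/\sqrt{R_1}$. Since $\|\hat u\|_\infty\to0$ in probability, (10) gives
$$
D_N=\tfrac12\|\hat u\|_{L^2(\nu)}^2\{1+o_P(1)\}=R_1\Big\{\frac4{3\pi}\|Z\|^2+o_P(1)\Big\}.
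$$
It remains to show that $Z$ and $\sqrt N(T_N-D_N)$ are asymptotically independent.

Fix $b\in\mathbb R^3$ and tilt the law of the field by $\exp(b^{\mathrm T}Z-\|b\|^2/2)$. This keeps the covariance and shifts each $Y_t$ by a vector of length at most $\|b\|$. The proof of (C2) in Proposition 5.1 still applies, and (C1) persists by the Cauchy–Schwarz inequality. By Theorem 5.1, $\sqrt N(T_N-D_N)\Rightarrow\mathcal N(0,\tau_k^2)$ under every such tilt. Hence any joint subsequential limit $(W,Z)$ satisfies
$$\mathbf E\exp(\mathrm isW+b^{\mathrm T}Z)=\exp(-s^2\tau_k^2/2+\|b\|^2/2)$$
for all real $s$ and all $b$. This proves the independence. $\square$

## 6 Applications

**Independent samples.** For $\Sigma_N=I$, Theorem 5.2 gives the null distribution for all three types and every order $\alpha>0$. This includes the non-regular cases in which the Fisher information for $\mu$ is infinite. The asymptotic two-sided critical value at level $0.05$ is $1.96\,\tau_k/\sqrt N$, whatever the parameters.

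Berrett et al. (2019, Table 1) report the numerical value $0.64$ for the variance inflation in dimension two with $k=3$. Taking this for $\tau_3^2$ gives the critical value $0.050$ at $N=1000$. The simulated critical values of Leonenko et al. (2020) range from about $0.044$ to $0.059$, and the theorem explains why they vary so little.

**Long-range dependence.** Observe a stationary field on a cube in $\mathbb Z^p$ with $N$ sites. Suppose that $r_{0t}\sim c\|t\|^{-a}$ with $0<a<p$, and that the spectral density is bounded below. Then (G) holds, $R_1\asymp N^{-a/p}$ and $R_2=o(R_1)$. The null law of the independent case is therefore preserved exactly when $a>p/2$. For $a<p/2$, the test rejects a true hypothesis with probability tending to one. For fractional Gaussian noise the threshold is the Hurst index $3/4$.

**Axial data.** Leonenko et al. (2020) multiply the fibre directions by independent random signs $e_t$. For an axial density the map $\Phi$ is odd. Given the signs, the operation thus replaces $r_{st}$ by $e_se_tr_{st}$. It preserves (G) and $R_2$, while the new $R_1$ has mean $1/N$. The criterion becomes $\sqrt NR_2\to0$, which means $a>p/4$ in the previous example. Within this model, their calibration for a three-dimensional image is asymptotically correct exactly when $a>3/4$. This is a large-sample statement, and we have not examined its accuracy for their block sizes.

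**Degenerate fields.** Let $\Sigma_N$ be the Gram matrix of $N$ independent uniform unit vectors in dimension $\lfloor N^b\rfloor$, where $0<b<1$. Standard singular value bounds give (G) with probability tending to one. Moreover, $R_1=O_P(N^{-1})$ and $N^bR_2\to1$ in probability. Conditionally on a typical $\Sigma_N$, the null law is preserved exactly when $b>1/2$. Here the whole sample is a locally Lipschitz function of at most $3N^b$ Gaussian variables, so its law is singular with respect to every mixture of i.i.d. laws with densities.
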